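# Work Statistics near the Heisenberg Limit: Driving between Large Random Hamiltonians with a Quantum Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a large chaotic system is ramped between two Hamiltonians in a time $\tau$, linear response predicts that the nonadiabatic work variance and the dissipated work decay as $1/\tau$. We show that this law can be beaten quadratically, up to logarithms. For two independent GUE Hamiltonians, in the limit of large dimension at fixed $\tau$, we construct a protocol of bounded norm whose mean square work is $O(\tau^{-2}\log^{10}\tau)$ for every initial state. The dissipated work at any fixed positive temperature obeys the same bound. Only the initial and final Hamiltonians act on the system. Their coefficients take both signs and are operators on a controller of $O(\log\tau)$ qubits, which starts in a pure state and returns to it up to a polynomially small error. The exponent 2 is optimal among such protocols that do not depend on the sample. The results also hold for randomly rotated Hamiltonians with no outlying eigenvalues and a common spectral density comparable to the semicircle.

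---

Work done on an isolated quantum system is a random variable, defined by two energy measurements [1]. Chenu, Molina-Vilaplana and del Campo [2] studied its distribution for a sudden quench between two Hamiltonians of the Gaussian unitary ensemble (GUE), and related it to Loschmidt echoes and information scrambling. After such a quench the work distribution is about as wide as the spectrum. We ask how narrow it can be made if a time $\tau$ is available.

A slow ramp gives the familiar answer. The level spacing vanishes as the dimension $N$ grows, so the system does not follow its eigenstates. It diffuses in energy at a rate proportional to the square of the driving speed [3, 4]. The resulting variance and dissipation are of order $1/\tau$. Within linear response, optimizing the schedule changes only the prefactor, which is set by a thermodynamic length [5].

Shortcuts to adiabaticity [6] meet a related obstacle. In a chaotic system the norm of the exact counterdiabatic term grows with $N$ [7], and its truncations leave low-frequency transitions unsuppressed [8]. Algorithms that follow an eigenstate path have costs governed by the spectral gap [9]. On the other hand, time–work uncertainty relations [10] suggest only that the *width* of the work distribution should be at least of order $1/\tau$. This would allow a variance of order $1/\tau^2$, which we call the Heisenberg limit. To our knowledge, no protocol of duration independent of $N$ was known to approach it.

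In this work we attain that limit up to logarithms and prove a matching lower bound. The protocol implements the unitary factor in the polar decomposition of $e^{tH_1}e^{tH_0}$. This is a relative of the QR algorithm and the Toda flow [11]; recursive quantum algorithms for flows of this type have a cost exponential in the number of steps [12]. We show that this unitary conserves energy to within $O(1/t)$. Although $e^{tH_1}e^{tH_0}$ is exponentially ill-conditioned, we also show that the unitary can be implemented in a time almost linear in $t$.

Both facts follow from one weighted resolvent bound, Lemma 2. The implementation uses known tools: pole expansions of the Fermi function [13], linearization [14] and singular value transformation [15]. The idea of paying for fine energy resolution only on the part of a state that needs it goes back to Ambainis [16].

## 1 Work statistics with a quantum controller

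*Chaotic Hamiltonians.—* We make the following assumption throughout.

**(H)** For each $N$, $H_0$ and $\Lambda$ are nonrandom $N\times N$ Hermitian matrices, and $H_1=O\Lambda O^\dagger$ with $O$ a Haar unitary. As $N\to\infty$, the extreme eigenvalues of both Hamiltonians converge to $\pm2$. Their eigenvalue distributions converge to the same density $\rho$ on $[-2,2]$, with
$$c\sqrt{4-E^2}\le\rho(E)\le C\sqrt{4-E^2}.$$

Two independent GUE matrices with entries of variance $1/N$ satisfy (H) almost surely, after conditioning on $H_0$ and on the eigenvalues of $H_1$. The positive constants $c,C$ depend only on $\rho$ and may change from line to line.

*Protocols.—* The controller is a finite quantum system prepared in a pure state $|0\rangle$. It has zero Hamiltonian before and after the process. For $0\le s\le\tau$, the controller and the system evolve under
$$\mathcal H(s)=K_0(s)\otimes H_0+K_1(s)\otimes H_1+K_2(s)\otimes 1,\qquad \|K_i(s)\|\le1, \tag{1}$$
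with $K_i(s)$ Hermitian. Ordinary driving is the case in which the $K_i$ are numbers. We write $\mathcal U$ for the total evolution operator. The controller is *returned to within $\varepsilon$* if
$$\big\|\mathcal U|0\rangle-|0\rangle\otimes U\big\|\le\varepsilon \tag{2}$$
in operator norm, for some unitary $U$ of the system.

*Work distribution.—* A first measurement finds the system in an eigenstate $|n\rangle$ of $H_0$, with energy $E_n^0$. A second one measures $H_1$ in the state $\mathcal U|0,n\rangle$ and finds $E_m^1$. The work is $W=E_m^1-E_n^0$. Brackets and Prob refer to these outcomes for a given sample, and $\mathbb E$ denotes the average over $O$.

For a thermal initial state the dissipated work is $W_{\rm irr}=\langle W\rangle-\Delta F$, where $\Delta F$ is the change in equilibrium free energy. Under (H), both $\Delta F$ and the work of a perfectly adiabatic process tend to zero. All remaining work is therefore nonadiabatic.

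### 1.1 Main results

Define
$$X=e^{tH_1}e^{tH_0},\qquad U_t=X(X^\dagger X)^{-1/2}. \tag{3}$$

**Theorem 1.** *Assume (H). Fix an integer $t\ge2$ and $0<\varepsilon\le1/t$. There is a piecewise constant protocol (1), depending only on $\rho$, $t$ and $\varepsilon$, with at most $C\log(1/\varepsilon)$ controller qubits and duration*
$$\tau\le Ct\log^5(1/\varepsilon),$$
*for which the following hold with probability tending to one as $N\to\infty$.*

*(a) The controller is returned to within $\varepsilon$, with $U=U_t$, and $\|U_t^\dagger H_1U_t-H_0\|\le C/t$.*

*(b) For every initial state and every $w>0$,*
$$\langle W^2\rangle\le C/t^2,\qquad {\rm Prob}(|W|>w)\le Ce^{-ctw}+\varepsilon .$$

*(c) For every thermal initial state with inverse temperature $0<\beta\le ct$,*
$$W_{\rm irr}\le C\beta/t^2+C\varepsilon .$$

Given a large $\tau$, take $t\approx c\tau/\log^5\tau$ and $\varepsilon=t^{-3}$. Then $\langle W^2\rangle$ and, at fixed $\beta$, $W_{\rm irr}$ are $O(\tau^{-2}\log^{10}\tau)$. The entropy left in the controller is $O(\varepsilon\log(1/\varepsilon))$, so the cost of resetting it does not affect this scaling.

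**Theorem 2.** *Assume (H) and fix $\tau\ge1$. For each $N$, take any protocol (1) of duration $\tau$, with a controller of any size, and any initial state, both independent of $O$. Then*
$$\limsup_{N\to\infty}\mathbb E\,{\rm Prob}\big(|W|\le c/\tau\big)\le\tfrac12,\qquad \liminf_{N\to\infty}\mathbb E\langle W^2\rangle\ge \frac{c^2}{2\tau^2}.$$
*Suppose also that the initial state is thermal at a fixed $\beta\in(0,\infty)$, and that the controller is returned to within $\varepsilon$ with probability tending to one. Then*
$$\liminf_{N\to\infty}\mathbb E\,W_{\rm irr}\ge c_\beta/\tau^2-C_\beta\,\varepsilon ,$$
*with positive constants that depend also on $\beta$.*

## 2 Construction of the protocol

*The large-$N$ limit.—* Let $A$ and $B$ be freely independent self-adjoint operators, each with spectral density $\rho$ with respect to a trace ${\rm tr}$ [17]. We use the strong convergence theorem of Collins and Male [18], due for the GUE to Haagerup and Thorbjørnsen [14]. Under (H), it gives
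$$\|P(H_0,H_1)\|\longrightarrow\|P(A,B)\|\quad\text{almost surely} \tag{4}$$
for every noncommutative polynomial $P$ with fixed matrix coefficients. To apply it, use Haar invariance to make $H_0$ and $\Lambda$ diagonal with ordered entries; then $\|H_0-\Lambda\|\to0$. Until Section 2.5 we work with $A,B$ in place of $H_0,H_1$.

The operators $A$ and $B$ act on the Hilbert space spanned by the identity and by alternating words in centred functions of $A$ and of $B$. Let $1-Q_A$ be the projector onto words that begin with a function of $A$, and define $Q_B$ likewise. These two sets of words are orthogonal, so
$$1-Q_A\le Q_B,\qquad 1-Q_B\le Q_A. \tag{5}$$
The Hilbert space factorizes as $L^2(\rho)\otimes{\rm ran}\,Q_A$. Here $A$ acts by multiplication on the first factor, and $Q_A$ projects that factor onto the constants. With $\|x\|_2^2=\int|x|^2\rho\,dE$, it follows that
$$\|x(A)Q_A\psi\|=\|x\|_2\,\|Q_A\psi\|,\qquad \|Q_Ax(A)\|=\|x\|_2 . \tag{6}$$
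The same statements hold for $B$.

### 2.1 Resolution into Fermi levels

For $\mu\in[-2,2]$, put $\zeta=t(E-\mu)$ and
$$h(E)=\frac1{2\cosh\zeta},\qquad f(E)=e^{\zeta}h(E).$$
Thus $f$ is a Fermi function, $1-f=e^{-\zeta}h$ and $h^2=f(1-f)$. Define the numbers
$$p={\rm tr}f(A),\qquad \sigma=\sqrt{p(1-p)},\qquad \eta={\rm tr}\,h(A)^2,\qquad r_\mu=e^{2t\mu}\sqrt{\frac p{1-p}} .$$
The variance of $f$ under $\rho$ is $\sigma^2-\eta$, so $\gamma=\eta/\sigma^2$ lies in $(0,1)$.

The central object is the self-adjoint block operator
$$M=\begin{pmatrix}f(A)-p&\sigma\\ \sigma&p-f(B)\end{pmatrix}. \tag{7}$$
Writing the exponentials in $X$ in terms of $f$ and $h$ gives
$$h(A)\Big(r_\mu X^{-1}+\frac{X^\dagger}{r_\mu}\Big)h(B)=\frac{p(1-f(A))(1-f(B))+(1-p)f(A)f(B)}{\sigma}.$$
The right side equals $\sigma+\sigma^{-1}(f(A)-p)(f(B)-p)$, which is a Schur complement of $M$. The left side is invertible. Hence $M$ is invertible and
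$$\frac X{r_\mu}\Big(1+\frac{X^\dagger X}{r_\mu^2}\Big)^{-1}=h(B)\,[M^{-1}]_{21}\,h(A). \tag{8}$$
This choice of $r_\mu$, which centres both diagonal entries of $M$, is the one underlying the multiplicativity of the $S$-transform [17, 19].

Now take the grid $\mu_j=j/t$, $|j|\le2t$, and label all quantities at $\mu_j$ by $j$. Set
$$Y=\sum_j h_j(B)\,[M_j^{-1}]_{21}\,h_j(A). \tag{9}$$

**Lemma 1.** *The unitary polar factor of $Y$ is $U_t$, and $\tfrac14\le|Y|\le4$.*

*Proof.* By (8),
$$Y=U_t\sum_j\frac1{2\cosh(\log|X|-\log r_{\mu_j})}.$$
Since $dp/d\mu=-2t\eta$, we have $d\log r_\mu/d\mu=t(2-\gamma)$. Consecutive values of $\log r_{\mu_j}$ therefore differ by between 1 and 2.

At $\mu=2$, the function $v(E)=e^{t(E-2)}$ satisfies $v\le1$ and $v^2\le2f$. By (5) and (6),
$$\|v(B)v(A)\|\le\|v(B)Q_B\|+\|Q_Av(A)\|\le2\sqrt{2p}.$$
Thus $\|X\|\le2\sqrt2\,r_2$. In the same way, $\|X^{-1}\|\le2\sqrt2/r_{-2}$.

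Every spectral value of $\log|X|$ is consequently within $\log(2\sqrt2)$ of some $\log r_{\mu_j}$. This gives the lower bound. The spacing gives the upper bound $2\sum_{k\ge0}e^{-k}<4$. ∎

### 2.2 A weighted resolvent bound

For a bounded function $x$ on $[-2,2]$, let $\hat x={\rm diag}(x(A),x(B))$ and
$$\|x\|_*=\max\big\{\|x\|_\infty,\ \|x\|_2/\sqrt\eta\,\big\}.$$
In particular, $\|h\|_*=1$.

**Lemma 2.** *For all bounded functions $x$ and $x'$,*
$$\|\hat x\,M^{-1}\hat x'\|\le12\,\|x\|_*\|x'\|_* . \tag{10}$$

*Proof.* Normalize so that $\|x\|_*=\|x'\|_*=1$. Let $\xi=(\xi_1,\xi_2)$ be the image of a unit vector under $\hat x'$, and let $\Psi=(\psi_1,\psi_2)=M^{-1}\xi$. Thus
$$(f(A)-p)\psi_1+\sigma\psi_2=\xi_1,\qquad \sigma\psi_1-(f(B)-p)\psi_2=\xi_2. \tag{11}$$

Split $L^2(\rho)$ into the constants, the line spanned by $f-p$, and the orthogonal complement of both. Apply this splitting to $\psi_1$ in the factorization for $A$, and to $\psi_2$ in the factorization for $B$. This gives an orthogonal decomposition $\Psi=\Psi_0+\Psi_\parallel+\Psi_\perp$.

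*Step 1: the nonconstant parts.* Apply $Q_A$ to the first equation in (11) and $Q_B$ to the second. The operator $Q_A(f(A)-p)$ annihilates the first and third summands and has norm $\sigma\sqrt{1-\gamma}$, and similarly for $B$. By (6), $\|(Q_A\xi_1,Q_B\xi_2)\|\le\sqrt\eta=\sigma\sqrt\gamma$. Using (5), we obtain
$$\big(\|\Psi_\parallel\|^2+\|\Psi_\perp\|^2\big)^{1/2}\le\|(Q_B\psi_1,Q_A\psi_2)\|\le\sqrt{1-\gamma}\,\|\Psi_\parallel\|+\sqrt\gamma .$$
By Cauchy–Schwarz, the right side is at most $(\|\Psi_\parallel\|^2+1)^{1/2}$, so $\|\Psi_\perp\|\le1$. Dropping $\Psi_\perp$ on the left gives $\|\Psi_\parallel\|\le2/\sqrt\gamma$.

Let $g$ be any function with $\|g\|_*\le1$. Since $|f-p|\le1$,
$$\|\hat g\Psi_\parallel\|\le\min\Big\{1,\frac{\sqrt\eta}{\sigma\sqrt{1-\gamma}}\Big\}\frac2{\sqrt\gamma}\le2\sqrt2 .$$
Hence $\|\hat g(\Psi-\Psi_0)\|\le4$, and this applies in particular to $g=h$. By (6) we also have $\|\hat g\Psi_0\|\le\sqrt\eta\,\|\Psi_0\|=\|\hat h\Psi_0\|$. Therefore
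$$\|\hat g\Psi\|\le\|\hat h\Psi\|+8. \tag{12}$$

*Step 2: the weight near the Fermi level.* Put
$$a=\sqrt p\,\psi_1-\sqrt{1-p}\,\psi_2,\qquad b=\sqrt{1-p}\,\psi_1+\sqrt p\,\psi_2 .$$
Equations (11) give
$$\begin{aligned}f(A)\psi_1-\xi_1&=\sqrt p\,a,&(1-f(A))\psi_1+\xi_1&=\sqrt{1-p}\,b,\\ f(B)\psi_2+\xi_2&=\sqrt p\,b,&(1-f(B))\psi_2-\xi_2&=-\sqrt{1-p}\,a.\end{aligned}$$
Take the real inner product of the two equations in each row, and add the results. The right sides cancel, leaving
$$\|\hat h\Psi\|^2=\|\xi\|^2-{\rm Re}\langle\xi_1,(2f(A)-1)\psi_1\rangle+{\rm Re}\langle\xi_2,(2f(B)-1)\psi_2\rangle .$$
Since $|2f-1|\le1$ and $\hat x'$ commutes with $\hat f$, inequality (12) with $g=\bar x'$ yields
$$\|\hat h\Psi\|^2\le1+\|\hat x'^\dagger\Psi\|\le9+\|\hat h\Psi\| .$$
Thus $\|\hat h\Psi\|\le4$. Inequality (12) with $g=x$ now proves (10). ∎

### 2.3 Conservation of energy

Define
$$\kappa=2-|\mu|+1/t,\qquad d(E)=1/t+|E-\mu|,\qquad m(E)=\min\{1/d,\ \kappa/d^2\}.$$
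Appendix A proves the elementary estimates
$$\eta\ge\frac{c\sqrt\kappa}t,\quad c\kappa^{3/4}\le\sigma\le C\kappa^{3/4},\quad \int\frac{\rho\,dE}{d^2}\le Ct\sqrt\kappa,\quad \int m\rho\,dE\le C\sqrt\kappa\log t. \tag{13}$$

Factor $h=xy$, where from now on
$$x(E)=\frac1{i-\zeta},\qquad y(E)=\frac{i-\zeta}{2\cosh\zeta}.$$
By (13), $\|x\|_*\le C$. Lemma 2 then shows that
$$Y=\sum_jy_j(B)F_j\,y_j(A),\qquad F_j=x_j(B)[M_j^{-1}]_{21}x_j(A),\qquad\|F_j\|\le C. \tag{14}$$

**Lemma 3.** *There is $c_0>0$, depending only on $\rho$, such that $\|e^{zB}U_te^{-zA}\|\le C$ for complex $|z|\le c_0t$. Moreover, $\|BU_t-U_tA\|\le C/t$.*

*Proof.* Let $Y(z)=e^{zB}Ye^{-zA}$. In the $j$th term of (14), the exponentials may be replaced by $e^{z(B-\mu_j)}$ and $e^{-z(A-\mu_j)}$. Regard the sum as the product of a row, a block diagonal operator and a column. Since
$$\sum_je^{|tE-j|}|y_j(E)|^2\le C,$$
we obtain $\|Y(z)\|\le C$ for $|z|\le t/2$.

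The analytic function $e^{zA}Y^\dagger Ye^{-zA}=Y(-\bar z)^\dagger Y(z)$ is bounded on the same disc. It therefore differs from $Y^\dagger Y$ by at most $C|z|/t$. By Lemma 1, $Y^\dagger Y$ has spectrum in $[1/16,16]$.

Take a fixed contour around this interval in the right half-plane. For $|z|\le c_0t$, the resolvent of $e^{zA}Y^\dagger Ye^{-zA}$ is bounded on it. The holomorphic functional calculus gives $\|e^{zA}(Y^\dagger Y)^{-1/2}e^{-zA}\|\le C$. Multiplying by $Y(z)$ proves the first claim. Cauchy's estimate for the derivative at $z=0$ proves the second. ∎

### 2.4 Implementation in almost linear time

Applying $f(A)$ takes a time of order $t$, and $\|M^{-1}\|$ can itself be of order $t$. Inverting $M$ directly would multiply these costs and give no gain over a ramp. We avoid this by embedding $M$ in a larger matrix that is linear in $A$ and $B$.

*Pole expansions.—* Let $u$ be $f$ if $\mu\ge0$ and $f-1$ if $\mu<0$. Appendix B shows that for $0<\delta\le1$ there is an approximation
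$$\Big|u(E)-\sum_l\frac{c_l}{z_l-E}\Big|\le C\delta\qquad(|E|\le2) \tag{15}$$
with at most $Ct^2/\delta$ terms, $|z_l|\le C$ and $|z_l-E|\ge c\,d(E)$, such that
$$\sum_l|c_l|\le C\kappa,\qquad \omega(E):=\sum_l\frac{|c_l|}{|z_l-E|^2}\le Cm(E). \tag{16}$$
The functions $y$ and $\bar y$ have expansions of the same kind, with $\sum_l|c_l|\le C/t$.

**Lemma 4.** *Let $\delta\le ct^{-4}$. For each $j$ there is an operator*
$$L_j=L_j^{(0)}\otimes1+L_j^{(A)}\otimes A+L_j^{(B)}\otimes B,$$
*whose coefficient matrices have norm at most $C$ and size at most $Ct^2/\delta$, such that $\|L_j^{-1}\|\le Ct\log t$. One entry of $L_j^{-1}$ equals $-tF_j+O(t^4\delta)$.*

*Proof.* Drop the index $j$. Add to (15) two cancelling terms with pole $\mu+i/t$ and coefficients $\pm1/t$. This preserves (16). Let $l_*$ label the term with the plus sign.

With $J={\rm diag}(1,-1)$, write $M=M_0+J\hat u$. The scalar matrix $M_0$ has off-diagonal entries $\sigma$. Its diagonal entries have modulus $p$ if $\mu\ge0$, and $1-p$ if $\mu<0$. In either case $\|M_0\|\le C\sigma$, by Appendix A.

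Define a column $D$, a row $G$ and a block diagonal operator $R$ by
$$D_l=\sqrt{\frac{|c_l|}\sigma},\qquad G_l=\frac{c_l\,J}{\sqrt{|c_l|\sigma}},\qquad R_l=\big(z_l-{\rm diag}(A,B)\big)^{-1},$$
and set
$$L=\begin{pmatrix}M_0/\sigma&-G\\ D&R^{-1}\end{pmatrix}.$$
This has the required form, since $\|D\|^2=\|G\|^2\le C\kappa/\sigma\le C$.

Let $\tilde M=M_0+\sigma GRD$. By (15), $\|\tilde M-M\|\le C\delta$. Lemma 2 gives $\|M^{-1}\|\le12/\eta\le Ct^{3/2}$, so $\|\tilde M^{-1}-M^{-1}\|\le Ct^3\delta$. With $S=\sigma\tilde M^{-1}$, direct multiplication verifies
$$L^{-1}=\begin{pmatrix}S&SGR\\-RDS&R-RDSGR\end{pmatrix}. \tag{17}$$

We have $\|R\|\le Ct$ and
$$(RD)^\dagger RD=GR(GR)^\dagger=\hat\omega/\sigma .$$
Each term of (17) containing $S$ therefore has norm $\|\hat g\tilde M^{-1}\hat g'\|$, with $g,g'\in\{\sqrt\sigma,\sqrt\omega\}$. By (13) and (16),
$$\|\sqrt\sigma\|_*^2=\sigma/\eta\le Ct,\qquad\|\sqrt\omega\|_*^2\le Ct\log t .$$
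Lemma 2 now gives $\|L^{-1}\|\le Ct\log t$, since replacing $M$ by $\tilde M$ costs only $O(t^4\delta)$.

Finally, the $(2,1)$ entry of the $(l_*,l_*)$ block of (17) is $-t\,x(B)[\tilde M^{-1}]_{21}x(A)$. ∎

*Circuits.—* A *pulse* is an evolution $\exp(\pm i\Pi\otimes A/8)$ or $\exp(\pm i\Pi\otimes B/8)$, with $\Pi$ a projector on the controller. A *circuit* alternates pulses with unitaries on the controller. It *encodes* an operator matrix if that matrix is its block between two specified subspaces of the controller. We use three results of Ref. [15].

1. Scalar contractions can be encoded without pulses. Adjoints, products and convex combinations of encoded operators can be encoded, and the numbers of pulses add.
2. The operators $A/C$ and $B/C$ can be encoded to accuracy $\delta$ with $O(\log(1/\delta))$ pulses.
3. Suppose that an encoded invertible operator $T$ has singular values in $[1/k,1]$, with $k\ge2$ and $\delta\le1/k$. Then $T^{-1}/(2k)$ and the unitary polar factor of $T$ can each be encoded to accuracy $\delta$. This takes $O(k\log(1/\delta))$ uses of the encoding and its inverse, and $O(1)$ extra qubits.

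These circuits rest on algebraic identities and on scalar polynomial approximation, so they are valid in any Hilbert space dimension.

Put $\ell=\log(1/\varepsilon)\ge\log t$ and $\delta=c\varepsilon^{k_0}$, with $k_0$ a large constant. Each of the boundedly many stages below amplifies errors by at most a fixed power of $t\le1/\varepsilon$. We may thus choose $k_0$ so that the final error is at most $\varepsilon^2/8$.

*The middle factor of (14).* The operator $\bigoplus_jL_j/C$ is encoded with $O(\ell)$ pulses. Invert it and select the entries given by Lemma 4. This encodes $\bigoplus_jF_j/(C\log t)$ with $O(t\ell^3)$ pulses.

*The outer factors of (14).* Let $c_{jl},z_{jl}$ be the coefficients and poles for $y_j$. Define the column $D'=(\sqrt{|c_{jl}|})_{jl}$ and the diagonal operator $R'=((z_{jl}-A)^{-1})_{jl}$. Then $\|D'\|\le C$, $\|R'\|\le Ct$ and
$$\|R'D'\|^2\le C\sup_E\sum_j\frac1{t\,d_j(E)^2}\le Ct .$$
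The matrix being inverted in
$$\begin{pmatrix}R'^{-1}&-D'/\sqrt t\\0&1/t\end{pmatrix}^{-1}=\begin{pmatrix}R'&\sqrt t\,R'D'\\0&t\end{pmatrix}$$
is linear in $A$ with bounded coefficients, and its inverse has norm at most $Ct$. We can therefore encode $R'D'/(C\sqrt t)$ with $O(t\ell^2)$ pulses.

Multiply this by the scalar matrix with entries $\sqrt t\,c_{jl}/\sqrt{|c_{jl}|}$ in row $j$ and column $(j,l)$, which has norm at most $C$. The result encodes the column $(y_j(A))_j/C$. The row $(y_j(B))_j/C$ is the adjoint of the corresponding column for $\bar y$.

*The polar factor.* The product of the three factors encodes $Y/(C\log t)$ with $O(t\ell^3)$ pulses. By Lemma 1, $O(\ell^2)$ uses of this circuit encode $U_t$. We obtain a circuit $\mathcal U$ with $O(t\ell^5)$ pulses and $\|\langle0|\mathcal U|0\rangle-U_t\|\le\varepsilon^2/8$. Since $\mathcal U$ and $U_t$ are unitary,
$$\big\|\mathcal U|0\rangle-|0\rangle\otimes U_t\big\|\le\varepsilon/2 . \tag{18}$$

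The controller has $O(\log(t/\delta))=O(\ell)$ qubits. Each pulse has the form (1) and lasts a time $1/8$. Each intervening controller unitary is generated by some $K_2$ of norm at most one in a time at most $\pi$. Hence $\tau\le Ct\ell^5$.

### 2.5 Work statistics: proof of Theorem 1

Fix $t$ and $\varepsilon$. On pairs of Hermitian operators of norm at most 3, the operators $\mathcal U$, $U_t$, $e^{zH_0}$ and $e^{zH_1}$ are uniform limits of polynomials. By (4), the bound (18) and the bounds of Lemma 3, taken at $z=\pm c_0t$, hold for $H_0,H_1$ up to a factor 2, with probability tending to one. This proves (a).

Conditionally on the initial level $n$,
$$\langle W^2\rangle^{1/2}=\big\|(H_1-E_n^0)\,\mathcal U|0,n\rangle\big\|\le C/t+6\varepsilon\le C'/t .$$
For the ideal evolution $U_t$ and $z=\pm c_0t$,
$$\langle e^{2zW}\rangle=\big\|e^{zH_1}U_te^{-zH_0}|n\rangle\big\|^2\le C. \tag{19}$$
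By (2), the actual and ideal work distributions differ by at most $\varepsilon$ in total variation. Markov's inequality and averaging over $n$ prove (b).

For a thermal state, set $v=\beta(W-\Delta F)$. The ideal evolution is unitary, so it obeys the Jarzynski equality $\langle e^{-v}\rangle=1$ [20]. Consequently,
$$\beta W_{\rm irr}=\langle v+e^{-v}-1\rangle\le\tfrac12\langle v^2e^{|v|}\rangle . \tag{20}$$
Part (a) implies $|\Delta F|\le C/t$. For $\beta\le c_0t$, the bound (19) then makes the right side at most $C\beta^2/t^2$. Passing to the actual evolution changes the mean work by at most $C\varepsilon$. This proves (c). ∎

## 3 Optimality, Loschmidt echo and scrambling

### 3.1 Proof of Theorem 2

Divide $[-2,2]$ into equal cells of length $\Delta\in[1/(20\tau),1/(10\tau)]$, and assign any outside eigenvalues to the end cells. Choose $c$ small. By (H), two properties hold for large $N$:

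- The eigenvalues of $\Lambda$ in each cell have diameter at most $2\Delta$.
- Any interval of length $2c/\tau$ contains at most a quarter of the eigenvalues of any given cell.

The second holds because the supremum of $\rho$ on each cell is at most a constant times its mean there.

Let $V$ be a direct sum of independent Haar unitaries on the spectral subspaces of these cells. The Hamiltonian $H_1'=OV\Lambda V^\dagger O^\dagger$ has the same law as $H_1$, and $\|H_1'-H_1\|\le2\Delta$.

Let $\psi$ and $\psi'$ be the final states reached from $|0,n\rangle$ with $H_1$ and with $H_1'$. Duhamel's formula gives $\|\psi-\psi'\|\le2\Delta\tau\le1/5$.

Let $P'$ be the spectral projector of $H_1'$ onto energies within $c/\tau$ of $E_n^0$. Its average over $V$ is at most $1/4$ as an operator, and $\psi$ does not depend on $V$. Therefore
$$\mathbb E\langle\psi'|P'|\psi'\rangle\le\tfrac14+\tfrac15<\tfrac12 .$$
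Averaging over $n$ proves the first two claims.

For the last claim, apply the equality in (20) to the unitary $U$ of (2), and use $v+e^{-v}-1\ge\frac12v^2e^{-|v|}$. Here $\Delta F\to0$ and $|v|\le7\beta$ for large $N$. The bound on $\mathbb E\langle W^2\rangle$ and the total variation bound $\varepsilon$ give the result. ∎

### 3.2 Consequences

*Loschmidt echo.—* For a unitary process starting from a thermal state, $\mathcal L(u)=|\langle e^{iuW}\rangle|^2$ is the Loschmidt echo of the thermofield double state [2]. Since $\mathcal L(u)\ge1-u^2\langle W^2\rangle$, the unitary of Theorem 1 satisfies $\mathcal L(u)\ge1-Cu^2/t^2$ at every temperature. The echo thus survives for times of order $\tau/\log^5\tau$. Energy diffusion during a ramp predicts a decay time of order $\sqrt\tau$.

*Scrambling as a resource.—* Let $H_0$ and $H_1$ be deterministic Hamiltonians whose spectra obey (H), with arbitrary eigenvectors. Suppose that one Haar-random unitary $V$ on the system and its inverse are also available, each at a constant cost in time.

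Run the protocol for the pair $(H_0,VH_1V^\dagger)$ and finish with $V^\dagger$. A pulse of $VH_1V^\dagger$ is a pulse of $H_1$ placed between $V^\dagger$ and $V$. All the bounds of Theorem 1 therefore hold for the original pair, with probability over $V$ tending to one. No knowledge of the eigenvectors is needed.

*Different spectra.—* Suppose instead that $H_0$ has spectrum in a fixed compact interval and that $(\varphi(H_0),H_1)$ satisfies (H). Here $\varphi$ is increasing and analytic near that interval. The adiabatic work is then $\varphi(E_n^0)-E_n^0$ in the large-$N$ limit.

Cauchy's formula approximates $\varphi(H_0)$ by a sum of resolvents, with bounded total weight and poles at a fixed distance from the spectrum. It can therefore be encoded with $O(\ell^2)$ pulses. Parts (a) and (b) of Theorem 1 follow with $H_0$ replaced by $\varphi(H_0)$ and $W$ by the nonadiabatic work $E_m^1-\varphi(E_n^0)$. The duration gains one factor of $\ell$, and the constants depend on $\varphi$.

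## 4 Summary and Discussion

For driving between large random Hamiltonians satisfying (H), with a quantum controller and a protocol independent of the sample, the optimal mean square work is $\tau^{-2}$ up to logarithms. The same holds for the dissipated work at fixed positive temperature when the controller is returned to within $o(\tau^{-2})$. The $1/\tau$ law of energy diffusion is therefore not a fundamental limit.

The protocol does not follow a path of intermediate eigenstates. It treats all energies in superposition, and at each one it solves a linear problem connecting the initial and final Hamiltonians directly. The density of levels, which prevents ordinary adiabatic driving, helps here. In Lemma 2, it is the weight $\eta$ of levels near the Fermi energy that keeps $M^{-1}$ bounded.

The results have three main restrictions.

- The limit $N\to\infty$ is taken at fixed $t$ and $\varepsilon$, and we give no explicit threshold for $N$.
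- Time is measured by the norm constraint in (1). This allows both signs of $H_0$ and $H_1$, and arbitrary interactions among the $O(\log\tau)$ controller qubits. We have not optimized the number of two-qubit gates.
- The spectral density must be comparable to the semicircle. The proof does not cover gapped spectra or the Gaussian tails of local many-body Hamiltonians.

## Appendix A: Spectral estimates

Take $\mu\ge0$; the other case follows by reflection.

On $[\mu-2/t,\mu-1/t]$ we have $h^2\ge c$ and $\rho\ge c\sqrt\kappa$. This gives $\eta\ge c\sqrt\kappa/t$.

The interval $[\mu-1/t,2]$ has length $\kappa$ and mass comparable to $\kappa^{3/2}$. The function $f$ is bounded below on it, and decays exponentially on the scale $1/t\le\kappa$ to its left. Hence $p$ is comparable to $\kappa^{3/2}$. Also $1-f\ge1/2$ on $[-2,0]$, so $1-p\ge c$. It follows that $\sigma$ is comparable to $\kappa^{3/4}$ and that $p\le C\sigma$.

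Finally, $\rho(E)\le C\sqrt{\kappa+d(E)}$ and $\kappa\ge1/t$. Therefore
$$\int\frac{\rho\,dE}{d^2}\le C\int_{1/t}^\infty\frac{\sqrt{\kappa+s}}{s^2}\,ds\le Ct\sqrt\kappa,$$
$$\int m\rho\,dE\le C\int_{1/t}^\kappa\frac{\sqrt\kappa}s\,ds+C\int_\kappa^\infty\frac{\kappa}{s^{3/2}}\,ds\le C\sqrt\kappa\log t .$$
This proves (13).

## Appendix B: Pole expansions

Again take $\mu\ge0$. Let $\Gamma$ be the boundary of the region
$$-3\le{\rm Re}\,z\le2+\kappa,\qquad|{\rm Im}\,z|\le1/t+|{\rm Re}\,z-\mu| .$$
It consists of six segments of bounded total length. Checking the slanted and vertical sides separately gives
$$|z-E|\ge c\big(d(E)+|z-\mu|\big)\qquad(z\in\Gamma,\ |E|\le2). \tag{21}$$

In the variable $\zeta=t(z-\mu)$, the region lies in $|{\rm Im}\,\zeta|\le1+|{\rm Re}\,\zeta|$. This set stays a fixed distance from the zeros of $\cosh\zeta$, so $|\cosh\zeta|\ge ce^{|{\rm Re}\,\zeta|}$ there. The analytic continuations of $f$, $y$ and $\bar y$ thus satisfy
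$$|f|\le C\min\{1,e^{2{\rm Re}\,\zeta}\},\qquad|y|,|\bar y|\le Ce^{-|{\rm Re}\,\zeta|/2}.$$
The part of $\Gamma$ to the right of $\mu$ has length at most $C\kappa$. Consequently,
$$\int_\Gamma|f|\,|dz|\le C\kappa,\qquad\int_\Gamma(|y|+|\bar y|)\,|dz|\le C/t. \tag{22}$$

Divide $\Gamma$ into $O(t^2/\delta)$ arcs $\Gamma_l$ of length at most $c\delta/t^2$. For $u\in\{f,y,\bar y\}$, choose $z_l\in\Gamma_l$ and set
$$c_l=\frac1{2\pi i}\int_{\Gamma_l}u(z)\,dz,$$
discarding any zero coefficients. By (21), $(z-E)^{-1}$ varies by at most $C\delta$ on each arc. Cauchy's formula then gives (15), and (22) gives the bounds on $\sum_l|c_l|$.

These bounds and (21) imply $\omega\le C\kappa/d^2$. Since $u$ is bounded on $\Gamma$, we also have
$$\omega(E)\le C\int_\Gamma\frac{|dz|}{(d(E)+|z-\mu|)^2}\le\frac C{d(E)} .$$
This proves (16). For $\mu<0$, reflect the contour and use $f-1$ in place of $f$.
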